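# Efficiency of Product-limit Logspline Density Estimation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For left-truncated and right-censored data, a logspline density can be fitted to the product-limit estimator or by full maximum likelihood. We compare the two methods on an interval where the log-density is bounded and the probability of being at risk is bounded away from zero. For arbitrary knots, the efficiency loss of the first method, summed over all $J$ parameters, has a bound that depends only on the order of the splines and on the probability $G$ of being under observation. Suppose further that the knots are non-random and quasi-uniform, that $J\to\infty$ with $J=o(\sqrt n)$, and that the uniform approximation error is $O(\sqrt{J/n})$. Then the full log-likelihood at the product-limit fit is within $O_P(1)$ of its global maximum. If the approximation error is $o(\sqrt{J/n})$ and the splines are continuous, the gap tends to zero if and only if $G$ is continuous. If in addition the knots are equally spaced and $G$ is continuously differentiable, twice the gap is $J^{-1}\{c_q\int (G'/G)^2+o_P(1)\}$, where $c_q$ is an explicit constant.

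*Key words:* B-splines, Kantorovich inequality, left-truncation, MILE, product-limit estimator, relative efficiency, right-censoring

## 1. Introduction

This paper determines how much is lost when a logspline density is fitted to the product-limit estimator rather than by maximum likelihood. Let $X$ be a lifetime that is independent of a pair $(T,C)$ of truncation and censoring times. Set $Y=\min(X,C)$ and $\delta=I(X\le C)$. The data are $n$ independent triples $(Y_i,\delta_i,T_i)$ from the distribution of $(Y,\delta,T)$ given $Y\ge T$. Andersen *et al.* (1993) is a general reference for this model.

For complete data, the large-sample theory of logspline estimators was developed by Stone (1990) and Barron & Sheu (1991). Hou *et al.* (2026) give efficiency results for smooth functionals of a penalized version. For incomplete data, Kooperberg & Stone (1992) maximized the censored-data likelihood, and Bamio & de Uña-Álvarez (2026) used smoothing splines under double truncation. To obtain a criterion that is always concave, Koo *et al.* (1999) introduced the maximum incomplete likelihood estimator (MILE). Up to normalization, its logarithm is the spline $\hat g$ that solves

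$$\int B_k\,e^{\hat g}=\int B_k\,d\hat F,\qquad k=1,\dots,J, \tag{1.1}$$

where the $B_k$ are B-splines of order $q$ and $\hat F$ is the product-limit estimator. They showed that it has the same rate of convergence as with complete data, but they did not study its efficiency.

Parametric estimators of this kind were considered by Oakes (1986), Hjort (1992) and Suzukawa *et al.* (2001), and they are generally inefficient. Their relation to maximum likelihood is that of ordinary to weighted least squares, with weight $G(t)\propto P(T\le t\le C)$. The inequalities of Kantorovich, Bloomfield & Watson (1975) and Knott (1975) therefore apply. These allow a total loss that is linear in $J$ and a ratio of generalized variances that is exponential in $J$. We know of no sharper comparison for splines.

We show that $J$ can be replaced by $q$ in these bounds when $G$ is monotone, wherever the knots are placed. For general $G$ there is a similar bound involving the variation of $\log G$. We then let the number of quasi-uniform knots grow with $n$, under the conditions of section 3. The squared $L_2$ error of each estimator is $O_P(J/n)$, but the squared distance between them is only $O_P(1/n)$, and it is $O_P\{1/(nJ)\}$ if $G$ is Lipschitz. For smooth $G$, equally spaced knots and negligible bias, we find the exact constant in the log-likelihood gap.

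The reason for these results is that at most $q$ B-splines straddle any given point. A jump of $G$ can therefore affect at most $q$ directions in the parameter space. A convexity argument then reduces the general case to that of a single jump.

Section 2 defines the estimators and states the bound for arbitrary knots. Section 3 contains the asymptotic results, section 4 their practical implications, and section 5 some examples. The theorems are proved in section 6.

## 2. Logspline densities

We work on $\mathscr T=[0,1]$, and integrals without limits are over $\mathscr T$. Let $F$, $S=1-F$, $f$ and $\lambda=f/S$ be the distribution function, survivor function, density and hazard of $X$ given $X\ge0$. Set

$$G(t)=P(T\le t\le C)\,P(X\ge0)/P(Y\ge T),$$

so that $P(T_i\le t\le Y_i)=G(t)S(t)$. The function $G$ always has bounded variation. We change it on a countable set so that it is right-continuous on $[0,1)$ and continuous at 1. Almost surely no death falls in that set, and we ignore it in suprema. Throughout we assume

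**(A1)** $f$ and $G$ are bounded away from zero and infinity on $\mathscr T$, and $S(1)>0$.

Write $\langle y,z\rangle=\int yzf$ and $\|y\|^2=\langle y,y\rangle$, and let $L_2$ carry this inner product.

### 2.1. The two estimators

Let $\mathscr S$ be the space of splines of order $q\ge1$ with simple knots $0=t_0<\dots<t_m=1$. Its dimension is $J=m+q-1$. Its B-splines $B_1,\dots,B_J$ are non-negative and sum to one (de Boor, 1978). For $g$ in $\mathscr G=\{g\in\mathscr S:\int e^g<1\}$, set

$$S_g(t)=1-\int_0^te^g,\qquad \lambda_g=e^g/S_g .$$

Thus the conditional density on $\mathscr T$ is a logspline density, and the mass beyond 1 is unrestricted. Define

$$N(t)=n^{-1}\sum_i\delta_iI(0\le Y_i\le t),\qquad R_n(t)=n^{-1}\sum_iI(T_i\le t\le Y_i).$$

The product-limit estimator is given by $\hat S(t)=\prod_{0\le s<t}\{1-\Delta N(s)/R_n(s)\}$ and $d\hat F=\hat S\,dN/R_n$. The MILE $\hat g$ maximizes the strictly concave function $\int g\,d\hat F-\int e^g$ over $\mathscr S$, and so it solves (1.1). The conditional density estimator of Koo *et al.* (1999) is $e^{\hat g}/\hat F(1)$.

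The full log-likelihood on $\mathscr T$, given the truncation times, is $n\ell(g)$, where

$$\ell(g)=\int\log\lambda_g\,dN-\int R_n\lambda_g,\qquad g\in\mathscr G .$$

This function need not be concave, since a death that follows entry at $T_i>0$ contributes the convex term $g(Y_i)-\log S_g(T_i)$.

The derivative of $\log\lambda_g$ in the direction $h$ is

$$A_gh(t)=h(t)+S_g(t)^{-1}\int_0^the^g .$$

Let $A$ be the same operator with $e^g$ replaced by $f$. It is a version of the operator studied by Ritov & Wellner (1988) and Efron & Johnstone (1990). Let $\Pi$ and $H$ be the orthogonal projections onto $\mathscr S$ and $\mathscr W=A\mathscr S$, and write $\Pi^\perp=1-\Pi$ and $H^\perp=1-H$. Finally, set $\phi_t(x)=\{G(x)-G(t)\}I(x>t)$.

**Lemma 1**

*The operator $A_g$ is invertible on $L_2$, with $A_g^{-1}w=w-\int_0^\cdot\lambda_gw$. If $k=A_gh-h$, then $k(0)=0$, $k'=\lambda_gA_gh$ and*

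$$A_g^{-1}(GA_gh)=Gh+\int k'(t)\,\phi_t\,dt. \tag{2.1}$$

*The same holds for $A$. Moreover, $A$ maps $\mathscr S^\perp$ isometrically onto $\mathscr W^\perp$, and $H^\perp A=A\Pi^\perp$.*

*Proof.* Differentiation gives the formula for $k'$. The formulas for the inverse and (2.1) follow from it. For the operator $A$ we have $(Sk^2)'=f\{(Ah)^2-h^2\}$. Integration and polarization yield

$$\langle Ay,Az\rangle=\langle y,z\rangle+\langle y,1\rangle\langle z,1\rangle/S(1).$$

The last assertions follow because $1\in\mathscr S$ and $A$ is invertible. ∎

### 2.2. Bounds for the efficiency loss

Let $\mathbf w=(w_1,\dots,w_J)^{\mathsf T}$ be an orthonormal basis of $\mathscr W$, and set

$$\mathbf I=\int\mathbf w\mathbf w^{\mathsf T}Gf,\qquad \mathbf V=\int\mathbf w\mathbf w^{\mathsf T}G^{-1}f .$$

Suppose that the knots are fixed and $\log f\in\mathscr S$. In coordinates in which the log-hazard has gradient $\mathbf w$, the usual asymptotic covariance matrices are $\mathbf I^{-1}/n$ for maximum likelihood and $\mathbf V/n$ for the MILE (compare Hjort, 1992). For other $f$ the matrices have the same meaning in the family $\{fe^h:h\in\mathscr S\}$. This interpretation is not used in the proofs.

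The eigenvalues $r_1\ge\dots\ge r_J$ of $\mathbf{IV}$ are the principal variance ratios. Since $H^\perp G\mathbf w=G\mathbf w-\mathbf I\mathbf w$, the numerator of the quotient

$$\frac{\int(H^\perp Gw)^2\,G^{-1}f}{\int w^2Gf},\qquad w\in\mathscr W, \tag{2.2}$$

has matrix $\mathbf{IVI}-\mathbf I$. The eigenvalues of this Rayleigh quotient are therefore $r_j-1$, and in particular $r_j\ge1$. Define $\beta_j\ge0$ by $r_j=\cosh^2\beta_j$, and define the total loss by

$$\mathcal L=\sum_{j=1}^J(r_j-1).$$

Let $u=\log G$, let $\kappa=\sup u-\inf u$, and let $v$ be the total variation of $u$ on $\mathscr T$. If $\kappa=0$, there is no loss.

**Theorem 1**

*Suppose that (A1) holds and $\kappa>0$. For every knot sequence, $\beta_1\le\kappa/2$ and $\sum_j\beta_j\le qv/2$. Consequently,*

$$\mathcal L\le\frac{qv}{\kappa}\sinh^2\frac\kappa2,\qquad \det(\mathbf{IV})\le\Big(\cosh^2\frac\kappa2\Big)^{qv/\kappa}. \tag{2.3}$$

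*For monotone $G$ we have $v=\kappa$. For each $q$ and $\kappa$, the bounds (2.3) are then the suprema over all knot sequences, all $f$ satisfying (A1) and all monotone $G$.*

The inequality $\beta_1\le\kappa/2$ is that of Kantorovich. By itself it gives (2.3) with $J$ in place of $qv/\kappa$. The densities that show sharpness are not required to be logspline densities.

## 3. Asymptotic results

Now $q$ and the distribution of $(X,T,C)$ are fixed, while the knots depend on $n$. The letters $M$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line. Set $\gamma=\inf_{s\in\mathscr S}\|\log f-s\|_\infty$. We use the following conditions.

**(A2)** The knots are non-random, $M^{-1}\le J(t_l-t_{l-1})\le M$ for all $l$, $J\to\infty$ and $J/\sqrt n\to0$.

**(A3)** $\gamma=O(\sqrt{J/n})$.

**(A4)** $\gamma=o(\sqrt{J/n})$.

Our object is the log-likelihood gap

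$$\Gamma=2n\Big\{\sup_{g\in\mathscr G}\ell(g)-\ell(\hat g)\Big\}.$$

The supremum is over the whole model, with no bound on the coefficients. Let $a_l$ be the variation of $G$ on $[t_{l-1},t_l]$, and set

$$\Omega=J^{-1}+\sum_{l=1}^ma_l^2 .$$

Under (A2), $\Omega$ is bounded. It tends to zero if $G$ is continuous, and it is $O(1/J)$ if $G$ is Lipschitz.

**Theorem 2**

*Suppose that (A1)–(A3) hold. With probability tending to one, $\hat g$ exists and lies in $\mathscr G$, the supremum of $\ell$ is attained, and every maximizer $\check g$ satisfies $M^{-1}\Gamma\le n\|\check g-\hat g\|^2\le M\Gamma$. Furthermore,*

$$\mathcal L=O(\Omega)\qquad\text{and}\qquad\Gamma=O_P(\Omega).$$

*If (A4) also holds, then $\Gamma=Q+o_P(\Omega)$ for a random variable $Q\ge0$ with $EQ=\mathcal L$.*

Let $\varphi$ be the even Battle–Lemarié function of order $q$. Its Fourier transform is $b(\xi)/\{\sum_lb(\xi+2\pi l)^2\}^{1/2}$, where $b(\xi)=\{\sin(\xi/2)/(\xi/2)\}^q$. It decays exponentially, and the functions $\varphi(\cdot-q/2-l)$, $l\in\mathbb Z$, form an orthonormal basis of the square-integrable splines with integer knots (Daubechies, 1992, sect. 5.4). Set

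$$c_q=\int_{\mathbb R}x^2\varphi(x)^2\,dx .$$

**Theorem 3**

*Suppose that (A1), (A2) and (A4) hold.*

*(i) If $q\ge2$, then $\Gamma\to0$ in probability if and only if $G$ is continuous on $\mathscr T$.*

*(ii) If the knots are equally spaced, $f$ is continuous and $G$ is continuously differentiable on $\mathscr T$, then*

$$J\mathcal L\to c_q\int\Big(\frac{G'}{G}\Big)^2\qquad\text{and}\qquad J\Gamma\to c_q\int\Big(\frac{G'}{G}\Big)^2\quad\text{in probability}.$$

*Remark 1.* Suppose that $\log f$ is in the Besov space $\mathscr B_{\alpha\infty p'}$ with $1/2<\alpha<q$, and take equally spaced knots with $J\asymp n^{1/(2\alpha+1)}$, as in Koo *et al.* (1999). Jackson's inequality gives $\gamma=O(J^{-\alpha})$, and $\gamma=o(J^{-\alpha})$ if $p'<\infty$. Thus (A2) and (A3) hold, and (A4) holds if $p'<\infty$. For $q\ge2$, continuity of $f$ already follows from $\gamma\to0$.

*Remark 2.* The limit in (ii) does not involve $f$. Without truncation, $-G'/G$ is the hazard of the censoring time.

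## 4. Practical implications

Koo *et al.* (1999) observed that differences in the incomplete likelihood are not comparable between fitted models, and for that reason they did not select the model by AIC. Theorem 2 suggests fitting each model by (1.1) and then evaluating $n\ell(\hat g)$.

Suppose that $G$ is continuous, and consider a fixed number of knot sequences that satisfy (A2) and (A3). The resulting AIC, BIC and likelihood ratio statistics differ by $o_P(1)$ from those based on global maximization.

If entry or censoring is concentrated at particular times, $G$ may have jumps. The error is then still $O_P(1)$, and theorem 3(i) shows that the gap need not vanish.

Theorems 2 and 3 do not cover knots selected from the data, or intervals that extend to a point where the probability of being at risk vanishes.

## 5. Examples

*The constants.* Let $\sigma_r(\xi)=\sum_{l\in\mathbb Z}(\xi+2\pi l)^{-r}$. Parseval's identity gives

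$$c_q=\frac{q^2}{2\pi}\int_0^{2\pi}\Big\{\frac{\sigma_{2q+2}}{\sigma_{2q}}-\Big(\frac{\sigma_{2q+1}}{\sigma_{2q}}\Big)^2\Big\}\,d\xi .$$

Hence $c_1=1/12$ and $c_2=(3+2\sqrt3)/60$. Numerical integration gives $c_4\approx0.205$.

*Cubic splines.* Suppose that there is censoring only, and that $G$ falls by one half over $\mathscr T$. For $J=30$ the classical bounds are $\mathcal L\le3.75$ and $\det(\mathbf{IV})\le(9/8)^{30}\approx34$. Theorem 1 gives $\mathcal L\le1/2$ and $\det(\mathbf{IV})\le(9/8)^4\approx1.6$ for every $J$. If the censoring is exponential, theorem 3(ii) gives $J\mathcal L\to c_4\log^22\approx0.099$.

*Histograms.* For $q=1$ the space $\mathscr W$ is spanned by the restrictions of $1/S$ to the knot intervals. The variance ratios are $E_l(G)E_l(1/G)$, where $E_l$ is expectation under the density proportional to $f/S^2$ on the $l$th interval. A jump of $G$ at a knot costs nothing, which is why theorem 3(i) requires $q\ge2$.

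*Polynomials.* The loss does not vanish merely because the models become dense. Let $\mathscr S$ be the polynomials of degree less than $J$, and let $G$ be linear with slope $b\ne0$. Take for $h$ the orthonormal polynomial of degree $J-1$. The last term of (2.1) is a compact operator applied to $h$, so it tends to zero. By lemma 1,

$$\|H^\perp GAh\|=|b|\,\|\Pi^\perp(xh)\|+o(1).$$

Here $\|\Pi^\perp(xh)\|$ is the ratio of the minimal norms of monic polynomials of degrees $J$ and $J-1$. By (A1) and comparison with the Legendre case, it is bounded away from zero. By (2.2), so is $r_1-1$.

## 6. Proofs

### 6.1. Arbitrary knots

*Proof of theorem 1.* Keep $f$ and $\mathscr W$ fixed, and regard the $\beta_j$ as functions of a bounded real function $u$.

The idempotent $E=e^{u/2}He^{-u/2}$ has non-zero singular values $\sqrt{r_j}$, because $E^*E$ and $HGHG^{-1}H$ have the same non-zero eigenvalues. Relative to its range and the orthogonal complement, $E$ has diagonal blocks 1 and 0 and one off-diagonal block. The singular values of that block must be $\sinh\beta_j$. Hence $2E-1$ is an orthogonal sum of minus an identity operator and the matrices

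$$\begin{pmatrix}1&2\sinh\beta_j\\0&-1\end{pmatrix},\qquad j=1,\dots,J,$$

whose singular values are $e^{\pm\beta_j}$. Since $2H-1$ is unitary, $e^{\beta_1}=\|2E-1\|\le e^{\kappa/2}$. With $\wedge^J$ denoting the $J$th exterior power, we also obtain

$$\Phi(u):=\sum_j\beta_j=\log\big\|\wedge^J\{e^{u/2}(2H-1)e^{-u/2}\}\big\|. \tag{6.1}$$

Put $u=(1-z)u_0+zu_1$ in (6.1), with $z$ complex. The operator is analytic in $z$. Its norm depends only on $\operatorname{Re}z$, because the imaginary part acts by unitary conjugation. The three lines theorem therefore shows that $\Phi$ is convex. It is also continuous in the supremum norm, and it is unchanged when a constant is added to $u$.

Suppose that $u=\pm v1_{[x,1]}$. If $h$ vanishes on $[0,x)$, so does $Ah$. If $h$ vanishes on $(x,1]$, so does

$$A(h-\langle h,1\rangle)=h-S^{-1}\int_\cdot^1hf .$$

Both maps are injective from $\mathscr S$ to $\mathscr W$, the second because $\langle1,1\rangle<1$. All but at most $q$ B-splines vanish on one side of $x$. Thus $\mathscr W$ contains at least $J-q$ linearly independent functions that each vanish on one side of $x$. For each of them $Gw$ is a multiple of $w$, so $H^\perp Gw=0$. By (2.2), at most $q$ of the $\beta_j$ are non-zero. Each is at most $v/2$, and hence $\Phi(u)\le qv/2$.

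Up to an additive constant, a right-continuous step function with variation $v$ is a convex combination of functions $\pm v1_{[x,1]}$. A general $u$ is a uniform limit of such step functions with variation at most $v$. Therefore $\Phi(u)\le qv/2$ in all cases.

If $\psi$ is convex with $\psi(0)=0$, then $\psi(\beta_j)\le(2\beta_j/\kappa)\psi(\kappa/2)$. The choices $\psi=\sinh^2$ and $\psi=\log\cosh^2$ give (2.3).

For sharpness, take $m=1$ and $G=\exp(-\kappa1_{[1/2,1]})$. We use pairs of points on widely separated scales, a device suggested by the spin chains of Vitagliano *et al.* (2010). Let $\mu_\varepsilon$ put mass $\varepsilon^{i^2-2qi}$ at each of the points $1/2\pm\varepsilon^i$, $i=1,\dots,q$. For $0\le k<q$, the $i$th pair contributes

$$2\varepsilon^{(i-q+k)^2-(q-k)^2}$$

to $\int(x-1/2)^{2k}d\mu_\varepsilon$. As $\varepsilon\to0$, the monomial $(x-1/2)^k$, normalized in $L_2(\mu_\varepsilon)$, therefore concentrates on the pair $i=q-k$, with equal weight on its two points. The Gram matrices of these monomials with weights $1$, $G$ and $G^{-1}$ tend to $1$, $(1+e^{-\kappa})/2$ and $(1+e^\kappa)/2$ times the identity.

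Approximate $\mu_\varepsilon$ weakly by a positive continuous function $f_1$, and let $f=\varepsilon'f_1$ with $\varepsilon'\to0$. Then $Ah\to h$ uniformly, and the common factor $\varepsilon'$ in the Gram matrices does not affect the $r_j$. Thus all $q$ ratios can be made arbitrarily close to $(1+e^{-\kappa})(1+e^\kappa)/4=\cosh^2(\kappa/2)$. ∎

### 6.2. Projections

From now on (A1) and (A2) hold. By the stability of B-splines (de Boor, 1978), every $h=\sum_k\theta_kB_k$ satisfies

$$M^{-1}\sum_k\theta_k^2\le J\|h\|^2\le M\sum_k\theta_k^2,\qquad\|h\|_\infty\le M\sqrt J\,\|h\|. \tag{6.2}$$

By lemma 1, the last inequality also holds on $\mathscr W$. Let $K_\Pi$ and $K_H$ be the kernels of $\Pi$ and $H$ with respect to $f(y)\,dy$.

We need a norm that emphasizes the places where $G$ varies. Set

$$\omega(x)=1+\frac J\Omega\sum_l\frac{a_l^2}{(1+J|x-t_l|)^2},\qquad\|y\|_\omega^2=\int y^2\omega f .$$

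Since $\omega\ge1$ and $\int\omega\le3$, we have $\|y\|\le\|y\|_\omega\le M\|y\|_\infty$.

**Lemma 2**

*We have*

$$|K_\Pi(x,y)|\le MJe^{-cJ|x-y|},\qquad|K_H(x,y)-K_\Pi(x,y)|\le Me^{-cJ|x-y|}\quad\text{a.e.}$$

*Also $\|\Pi y\|_\omega\le M\|y\|_\omega$ and $\|(A-1)\Pi^\perp y\|\le MJ^{-1/2}\|y\|$.*

*Proof.* The matrix $(J\langle B_k,B_l\rangle)$ has bounded bandwidth, and its eigenvalues lie in $[M^{-1},M]$. The entries of the inverse of such a matrix are at most $Me^{-c|k-l|}$ in absolute value (Demko *et al.*, 1984). This gives the bound on $K_\Pi$. Since $\omega(x)\le(1+J|x-y|)^2\omega(y)$, Schur's test gives the bound in $\|\cdot\|_\omega$.

The operator $\mathsf X=(A-1)\Pi^\perp$ satisfies $\mathsf Xy(t)=\langle\chi_t,y\rangle$, where $\chi_t=\Pi^\perp1_{[0,t]}/S(t)$. The function $S(t)\chi_t$ equals $-\Pi1_{[0,t]}$ to the right of $t$ and $\Pi1_{(t,1]}$ to the left. Hence $|\chi_t(x)|\le Me^{-cJ|x-t|}$, which gives the last assertion.

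By lemma 1, $H^\perp=(A\Pi^\perp)(A\Pi^\perp)^*$, so that $\Pi-H=\mathsf X+\mathsf X^*+\mathsf X\mathsf X^*$. The kernel of this operator is $\chi_x(y)+\chi_y(x)+\langle\chi_x,\chi_y\rangle$, and the remaining bound follows. ∎

Let $h_1,\dots,h_J$ be an orthonormal basis of $\mathscr S$.

**Lemma 3**

*Uniformly in $t\in\mathscr T$, $z\in L_2$ and $h\in\mathscr S$ with $\|h\|\le1$:*

*(i) $\sum_i\|\Pi^\perp Gh_i\|^2\le M\Omega$ and $\|\Pi^\perp\phi_t\|^2\le M\Omega/J$;*

*(ii) $|\langle\Pi^\perp Gh,z\rangle|+|\langle\Pi^\perp\phi_t,z\rangle|\le M\sqrt{\Omega/J}\,\|\Pi^\perp z\|_\omega$;*

*(iii) $\sum_i\|H^\perp GAh_i-\Pi^\perp Gh_i\|^2\le M\Omega/J$.*

*Proof.* Choose $x_k$ in the support of $B_k$, and let $\bar a_l=\sum_{|i-l|\le q}a_i$. For $h=\sum_k\theta_kB_k$, set

$$e_h=Gh-\sum_kG(x_k)\theta_kB_k,\qquad \tilde e_t=\phi_t-\sum_k\phi_t(x_k)B_k .$$

These functions differ from $Gh$ and $\phi_t$ by elements of $\mathscr S$. On the $l$th knot interval,

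$$e_h^2\le\bar a_l^2\sum_k\theta_k^2B_k,\qquad\tilde e_t^2\le\bar a_l^2,\qquad\bar a_l^2\le M\Omega\,\omega/J. \tag{6.3}$$

The first two inequalities give $\sum_k\|\Pi^\perp GB_k\|^2\le M\Omega/J$ and $\|\Pi^\perp\phi_t\|^2\le M\Omega/J$. With (6.2), this proves (i).

By (6.2) and (6.3), both $\int e_h^2f/\omega$ and $\int\tilde e_t^2f/\omega$ are at most $M\Omega/J$. Part (ii) follows from the Cauchy–Schwarz inequality applied to $\langle e_h,\Pi^\perp z\rangle$ and $\langle\tilde e_t,\Pi^\perp z\rangle$.

For (iii), let $y_h$ be the right side of (2.1) for the operator $A$. By lemma 1,

$$H^\perp GAh-\Pi^\perp Gh=\int k'(t)\,\Pi^\perp\phi_t\,dt+(A-1)\Pi^\perp y_h .$$

The map $h\mapsto k'$ is bounded on $L_2$. By (i), the first term therefore has squared Hilbert–Schmidt norm at most $M\Omega/J$ as an operator on $\mathscr S$. It follows that $h\mapsto\Pi^\perp y_h$ has squared Hilbert–Schmidt norm at most $M\Omega$. Lemma 2 then bounds that of the second term by $M\Omega/J$. ∎

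### 6.3. The score at the MILE

Assume (A3) as well, and put $\rho=\sqrt{J/n}$. By (A2), $\sqrt J\rho\to0$, and so $\rho=o(\sqrt\Omega)$.

Take a filtration in which the $T_i$ are known at time zero. Then $Z=N-\int_0^\cdot R_n\lambda$ is a martingale with predictable variation $n^{-1}\int_0^\cdot R_n\lambda$, and $\hat G=R_n/\hat S$ is predictable.

Because $R_n$ is a difference of empirical distribution functions, $\|R_n-GS\|_\infty=O_P(n^{-1/2})$. Under (A1), $\|\hat S-S\|_\infty=O_P(n^{-1/2})$ (Andersen *et al.*, 1993, th. IV.3.2). Hence $\|\hat G-G\|_\infty=O_P(n^{-1/2})$. We work on events of probability tending to one on which $R_n$ and $\hat S$ are bounded away from zero. There

$$d\hat F=\hat G^{-1}dZ+\hat S\lambda\,dt. \tag{6.4}$$

Let $\Xi$ be predictable with $\|\Xi\|_\infty=O_P(b_n)$, and let $(y_t)$ be a non-random, jointly measurable family of bounded functions indexed by a finite measure space with measure $\mu$. Then

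$$\int\Big(\int y_t\,\Xi\,dZ\Big)^2d\mu(t)=O_P\Big(\frac{b_n^2}{n}\int\|y_t\|^2d\mu(t)\Big). \tag{6.5}$$

To see this, replace $\Xi$ by $\Xi\,I(|\Xi|\le Kb_n)$ with $K$ large, and use the martingale isometry and Markov's inequality. Combined with the Cauchy–Schwarz inequality, (6.5) controls linear combinations of the $y_t$ even when the coefficients are random.

**Lemma 4**

*With probability tending to one, $\hat g$ exists and lies in $\mathscr G$. The function $d=\hat g-\log f$ satisfies $\|d\|_\infty=o_P(1)$ and $\|d\|_\omega=O_P(\rho)$. The function $z=\hat S/S-e^d$ satisfies $\|\Pi^\perp z\|_\omega\le M\gamma+o_P(\rho)$.*

*Proof.* By (6.4), $\int h\,d(\hat F-F)=\langle h,\zeta\rangle$ for $h\in\mathscr S$, where

$$\zeta=\int K_\Pi(\cdot,y)\,\hat G(y)^{-1}dZ(y)+\Pi(\hat S/S-1).$$

Lemma 2 and (6.5), with $d\mu=\omega f\,dx$, give $\|\zeta\|_\omega=O_P(\rho)$.

Choose $s\in\mathscr S$ with $\|s-\log f\|_\infty=\gamma$. In passing from $s$ to $s+h$, the criterion $\int g\,d\hat F-\int e^g$ changes by

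$$\langle h,\zeta+1-e^s/f\rangle-\int e^s(e^h-1-h)\le O_P(\rho)\|h\|-c\|h\|^2,$$

provided that $\|h\|_\infty\le1$. By (6.2), this proviso eventually holds on the sphere $\|h\|=K\rho$ for each fixed $K$. For large $K$, the change is negative on the whole sphere with probability close to one. By concavity, $\hat g$ exists and $\|\hat g-s\|=O_P(\rho)$. Hence $\|d\|_\infty=o_P(1)$, and $\hat g\in\mathscr G$ with probability tending to one.

Equation (1.1) says that $\Pi(e^d-1)=\zeta$. Therefore

$$d=\Pi^\perp(s-\log f)+\zeta-\Pi(e^d-1-d).$$

Lemma 2 gives $\|d\|_\omega\le M\gamma+O_P(\rho)+o_P(1)\|d\|_\omega$, so that $\|d\|_\omega=O_P(\rho)$. Finally,

$$\Pi^\perp z=\Pi^\perp\{(\hat S/S-1)-(s-\log f)-(e^d-1-d)\}.$$

The three terms have norms $O_P(n^{-1/2})$, at most $M\gamma$, and $o_P(\rho)$. ∎

Write $\hat\lambda=\lambda_{\hat g}$ and $\hat A=A_{\hat g}$. Lemma 4 implies that $\|\hat\lambda-\lambda\|=O_P(\rho)$, that $\|\hat\lambda-\lambda\|_\infty=o_P(1)$, and that $\hat A-A$ is $o_P(1)$ in operator norm. Define

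$$U(y)=\int y\,(dN-R_n\hat\lambda\,dt).$$

The derivative of $\ell$ at $\hat g$ in the direction $h$ is $U(\hat Ah)$.

**Lemma 5**

*Uniformly over $h\in\mathscr S$ with $\|h\|\le1$,*

$$U(\hat Ah)=\int(H^\perp GAh)\,G^{-1}dZ+\sqrt{\Omega/n}\,\{O_P(\gamma/\rho)+o_P(1)\}.$$

*Proof.* Let $w=\hat Ah=h+k$. By lemma 1, $\|w\|$ and $\|k'\|$ are uniformly $O_P(1)$. Introduce the signed measures

$$d\nu=d\hat F-\hat S\hat\lambda\,dt=\hat G^{-1}dZ+\hat S(\lambda-\hat\lambda)\,dt,$$

$$dD=d\hat F-e^{\hat g}\,dt=\hat G^{-1}dZ+zf\,dt .$$

Then $U(w)=\int\hat Gw\,d\nu$. By (1.1), $D$ annihilates $\mathscr S$, and in particular it has total mass zero.

We first replace $\hat G$ by $G$. The error is

$$\int w\,(1-G/\hat G)\,dZ+\int w\,(\hat G-G)\,\hat S\,(\lambda-\hat\lambda)\,dt .$$

The second term is $O_P(\rho/\sqrt n)$. For the first, write $w=h+\int k'(t)1_{(t,1]}\,dt$ and apply (6.5) to the families $(h_i)$ and $(1_{(t,1]})$, with $b_n=n^{-1/2}$. This also gives $O_P(\rho/\sqrt n)$, which is $o_P(\sqrt{\Omega/n})$.

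Next, $d\nu=dD+D([0,t])\hat\lambda(t)\,dt$. Since $D$ has mass zero, Fubini's theorem gives $\int y\,d\nu=\int\hat A^{-1}y\,dD$ for bounded $y$. By (2.1), and because $D$ annihilates $\mathscr S$,

$$\int Gw\,d\nu=\int\Pi^\perp Gh\,dD+\int k'(t)\Big(\int\Pi^\perp\phi_t\,dD\Big)dt. \tag{6.6}$$

By lemmas 3(ii) and 4, the part $zf\,dt$ of $dD$ contributes to (6.6) at most

$$O_P(1)\sqrt{\Omega/J}\,\{M\gamma+o_P(\rho)\}=\sqrt{\Omega/n}\,\{O_P(\gamma/\rho)+o_P(1)\}.$$

By (6.5) and lemma 3(i), the part $\hat G^{-1}dZ$ contributes $O_P\{\sqrt{\Omega/(nJ)}\}$ to the second term of (6.6).

There remains $\int(\Pi^\perp Gh)\hat G^{-1}dZ$. Replacing $\hat G$ by $G$ changes it by $O_P(\sqrt\Omega/n)$, by (6.5) and lemma 3(i). Replacing $\Pi^\perp Gh$ by $H^\perp GAh$ then changes it by $O_P\{\sqrt{\Omega/(nJ)}\}$, by (6.5) and lemma 3(iii). ∎

### 6.4. The global maximum

Set

$$\|y\|_n^2=\int y^2R_n\hat\lambda,\qquad\epsilon=\sup_{0\ne h\in\mathscr S}\frac{U(\hat Ah)}{\|\hat Ah\|_n}.$$

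Uniformly in $h$,

$$\|\hat Ah\|_n^2=\{1+o_P(1)\}\int(Ah)^2Gf. \tag{6.7}$$

In particular, with probability tending to one, $\|\hat Ah\|_n/\|h\|$ lies between fixed positive constants.

**Lemma 6**

*If $\sqrt J\epsilon=o_P(1)$, then $\Gamma=\{1+o_P(1)\}n\epsilon^2$. With probability tending to one, $\ell$ attains its supremum and every maximizer satisfies $M^{-1}\epsilon\le\|\check g-\hat g\|\le M\epsilon$.*

*Proof.* The inequalities below hold on events of probability tending to one, simultaneously for all $g\in\mathscr G$. Put

$$h=g-\hat g,\qquad\eta=\log(\lambda_g/\hat\lambda),\qquad x=\|\hat Ah\|_n,$$

and let $\psi(t)=e^t-1-t$. We have the exact identity

$$\ell(g)-\ell(\hat g)=U(\eta)-\mathcal D,\qquad\mathcal D=\int\psi(\eta)R_n\hat\lambda .$$

From $g=\log\lambda_g-\int_0^\cdot\lambda_g$ we get $h=\hat A^{-1}\eta-\int_0^\cdot\hat\lambda\psi(\eta)$. Solving for $\eta$ gives

$$\eta=\hat Ah+b,\qquad b(t)=S_{\hat g}(t)^{-1}\int_0^te^{\hat g}\psi(\eta).$$

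The function $b$ is non-decreasing, with $b(0)=0$ and $b(1)\le M\mathcal D$. Hence $|U(b)|\le M\tau\mathcal D$, where

$$\tau=\sup_t|U(1_{(t,1]})|\le2\|Z\|_\infty+\|\hat\lambda-\lambda\|_\infty=o_P(1).$$

Thus, uniformly over the whole of $\mathscr G$,

$$\ell(g)-\ell(\hat g)=U(\hat Ah)-\{1+o_P(1)\}\mathcal D. \tag{6.8}$$

Suppose that $\ell(g)\ge\ell(\hat g)$. Then (6.8) gives $\mathcal D\le2\epsilon x$, and so $\|b\|_\infty\le M\epsilon x$. It follows that $\|\eta\|_n\ge x/2$ and, by (6.2), that $\|\eta\|_\infty\le M\sqrt Jx$. The elementary inequality $\psi(t)\ge t^2/(2+|t|)$ now yields

$$2\epsilon x\ge\mathcal D\ge\frac{x^2}{M(1+\sqrt Jx)} .$$

Since $\sqrt J\epsilon=o_P(1)$, this forces $x\le M_0\epsilon$ for a constant $M_0$, which we take to be at least 1.

On the compact ball $\{x\le M_0\epsilon\}$ we have $\|h\|_\infty=o_P(1)$. The ball therefore lies in $\mathscr G$, and the supremum of $\ell$ is attained in it. On the ball we also have $\|\eta\|_\infty=o_P(1)$. Hence $\mathcal D=\{1/2+o_P(1)\}\|\eta\|_n^2$ and $\|b\|_\infty=o_P(1)\|\eta\|_n$. Thus (6.8) becomes

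$$\ell(g)-\ell(\hat g)=U(\hat Ah)-\{1/2+o_P(1)\}x^2,$$

whose maximum is $\{1+o_P(1)\}\epsilon^2/2$. The right side is at most $\epsilon x$, so a maximizer has $x\ge\epsilon/3$. ∎

*Proof of theorem 2.* Define

$$Q=n\sup_{0\ne w\in\mathscr W}\frac{\{\int(H^\perp Gw)\,G^{-1}dZ\}^2}{\int w^2Gf}.$$

Write $Z=n^{-1}\sum_iZ_i$ as the average of the individual martingales. Then

$$Q=\Big|n^{-1/2}\sum_i\boldsymbol\xi_i\Big|^2,\qquad\boldsymbol\xi_i=\mathbf I^{-1/2}\int(H^\perp G\mathbf w)\,G^{-1}dZ_i. \tag{6.9}$$

The $\boldsymbol\xi_i$ are independent and identically distributed with mean zero. By (2.2), their covariance matrix has eigenvalues $r_j-1$. Hence $EQ=\mathcal L$. By (2.2) and lemma 3,

$$\mathcal L\le M\sum_i\|H^\perp GAh_i\|^2\le M\Omega .$$

Lemma 5 and (6.7) give

$$\sqrt n\,\epsilon=\{1+o_P(1)\}\sqrt Q+\sqrt\Omega\,\{O_P(\gamma/\rho)+o_P(1)\}.$$

Thus $n\epsilon^2=O_P(\Omega)$ under (A3), and $n\epsilon^2=Q+o_P(\Omega)$ under (A4). In either case $\sqrt J\epsilon=o_P(1)$, and lemmas 4 and 6 give the theorem. ∎

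### 6.5. Exact asymptotics

*Proof of theorem 3.* We have $\operatorname{tr}(\mathbf{IV})=\iint K_H(x,y)^2\{G(x)/G(y)\}\,dF(x)\,dF(y)$ and $J=\iint K_H^2\,dF\,dF$. Symmetrization gives

$$\mathcal L=2\iint K_H(x,y)^2\sinh^2\frac{u(x)-u(y)}2\,dF(x)\,dF(y). \tag{6.10}$$

By (6.2), $\|H^\perp Gw\|_\infty\le M\sqrt J\|w\|$ for $w\in\mathscr W$. The total variation of $Z_1$ is bounded, so $|\boldsymbol\xi_1|^2\le MJ$. Expanding the square in (6.9), we obtain

$$\operatorname{var}Q\le2\sum_j(r_j-1)^2+n^{-1}E|\boldsymbol\xi_1|^4\le\{2(r_1-1)+MJ/n\}\,\mathcal L. \tag{6.11}$$

(i) If $G$ is continuous, then $\Omega\to0$ and theorem 2 applies. Otherwise $u$ has a jump at some $x_0\in(0,1)$. Some B-spline has $B_k(x_0)\ge1/q$, so

$$K_\Pi(x_0,x_0)\ge B_k(x_0)^2/\|B_k\|^2\ge cJ .$$

As $q\ge2$, the kernel $K_\Pi$ is continuous. By lemma 2 and Markov's inequality for polynomials, it is Lipschitz in each variable with constant $MJ^2$. Using lemma 2 again, we find that $K_H\ge cJ$ a.e. on a square of side $c/J$ centred at $(x_0,x_0)$, for a smaller $c$ and large $n$.

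On the quarter of this square where $x<x_0<y$, the difference $|u(x)-u(y)|$ is eventually at least half the jump. Hence $\liminf\mathcal L>0$ by (6.10). By (6.11) and theorem 1, $EQ^2$ is bounded, so $Q$ is uniformly integrable. Since $EQ=\mathcal L$, neither $Q$ nor $\Gamma=Q+o_P(1)$ tends to zero in probability.

(ii) Let $K(x,y)=\sum_l\varphi(x-q/2-l)\varphi(y-q/2-l)$ be the kernel of the projection onto the splines with integer knots in $L_2(\mathbb R)$. Fix $x\in(0,1)$, put $j=\lfloor mx\rfloor$, and consider

$$\Delta_m(y)=m^{-1}f(x)\,K_\Pi\{x,(j+y)/m\}-K(mx-j,y),\qquad-j\le y\le m-j .$$

This is a spline with integer knots, and it is bounded by $Me^{-c|y|}$. Let $B$ be a fixed B-spline with integer knots. The reproducing properties of the two kernels and the continuity of $f$ give $\int_{\mathbb R}\Delta_mB\to0$.

Every subsequence of $(\Delta_m)$ has a further subsequence that converges locally uniformly. The limit is a square-integrable spline orthogonal to all B-splines, so it is zero. Hence $\Delta_m\to0$ locally uniformly.

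Substitute $y=x+t/m$ in (6.10). By lemma 2, the integrand of $m\mathcal L$ is at most $Mt^2e^{-c|t|}$, and $m^{-1}(K_H-K_\Pi)\to0$. Dominated convergence yields

$$m\mathcal L=\int u'(x)^2p(mx)\,dx+o(1),\qquad p(x)=\frac12\int_{\mathbb R}(x-y)^2K(x,y)^2\,dy .$$

The function $p$ is bounded and has period one, so $m\mathcal L\to\int p\cdot\int(u')^2$. By orthonormality,

$$\begin{aligned}\int p&=\frac12\sum_l\iint_{\mathbb R^2}(x-y)^2\varphi(x)\varphi(x-l)\varphi(y)\varphi(y-l)\,dx\,dy\\&=c_q-\sum_l\Big\{\int_{\mathbb R}x\,\varphi(x)\varphi(x-l)\,dx\Big\}^2 .\end{aligned}$$

The product $\varphi(x)\varphi(x-l)$ is symmetric about $l/2$, and it has integral zero for $l\ne0$. Every term of the last sum therefore vanishes. Since $J/m\to1$, this proves the limit for $J\mathcal L$.

Finally, $H^\perp GH=H^\perp(GH-HG)$, and $GH-HG$ has kernel $\{G(x)-G(y)\}K_H(x,y)$. By lemma 2 and Schur's test, its norm is $O(1/J)$. Hence $r_1-1=O(J^{-2})$ by (2.2), and (6.11) gives

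$$\operatorname{var}(JQ)=O(1/J+J^2/n)\to0 .$$

Since $\Omega=O(1/J)$, theorem 2 gives $J\Gamma=JQ+o_P(1)=J\mathcal L+o_P(1)$. ∎

## References

Andersen, P. K., Borgan, Ø., Gill, R. D. & Keiding, N. (1993). *Statistical models based on counting processes*. Springer, New York.

Bamio, D. & de Uña-Álvarez, J. (2026). Smoothing spline density estimation from doubly truncated data. arXiv:2601.09576.

Barron, A. R. & Sheu, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Ann. Statist.* **19**, 1347–1369.

Bloomfield, P. & Watson, G. S. (1975). The inefficiency of least squares. *Biometrika* **62**, 121–128.

Daubechies, I. (1992). *Ten lectures on wavelets*. SIAM, Philadelphia.

de Boor, C. (1978). *A practical guide to splines*. Springer, New York.

Demko, S., Moss, W. F. & Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* **43**, 491–499.

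Efron, B. & Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. *Ann. Statist.* **18**, 38–62.

Hjort, N. L. (1992). On inference in parametric survival data models. *Internat. Statist. Rev.* **60**, 355–387.

Hou, Y., Zhao, Z., Li, Y. & van der Laan, M. (2026). HAL-MLE log-splines density estimation (Part I: univariate). arXiv:2602.16259.

Knott, M. (1975). On the minimum efficiency of least squares. *Biometrika* **62**, 129–132.

Koo, J.-Y., Kooperberg, C. & Park, J. (1999). Logspline density estimation under censoring and truncation. *Scand. J. Statist.* **26**, 87–105.

Kooperberg, C. & Stone, C. J. (1992). Logspline density estimation for censored data. *J. Comput. Graph. Statist.* **1**, 301–328.

Oakes, D. (1986). An approximate likelihood procedure for censored data. *Biometrics* **42**, 177–182.

Ritov, Y. & Wellner, J. A. (1988). Censoring, martingales, and the Cox model. *Contemp. Math.* **80**, 191–219.

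Stone, C. J. (1990). Large-sample inference for log-spline models. *Ann. Statist.* **18**, 717–741.

Suzukawa, A., Imai, H. & Sato, Y. (2001). Kullback–Leibler information consistent estimation for censored data. *Ann. Inst. Statist. Math.* **53**, 262–276.

Vitagliano, G., Riera, A. & Latorre, J. I. (2010). Volume-law scaling for the entanglement entropy in spin-1/2 chains. *New J. Phys.* **12**, 113049.
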